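# Computational Limits of Transfer Learning for High-dimensional Quantile Regression with Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source study helps a target quantile regression only if its residuals carry enough information near the quantile of interest. We show that the right measure of this information depends on whether the estimator must run in polynomial time.

Let $s$ be the sparsity and $p$ the dimension. Let $a_k(r)$ be a known lower bound on the residual mass within distance $r$ on each side of the quantile in study $k$. Put $J(r)=\sum n_ka_k(r)^2$, summed over the studies whose parameter shift, measured by excess check loss, is at most $ra_k(r)$. For sub-Gaussian covariates with bounded marginal densities, a weighted $\ell_1$-penalized quantile regression has error $O(r)$ once $J(r)\gtrsim s\log p$.

Our main result is a converse. Assume that continuous learning with errors is hard and that the problem parameters are polynomially bounded in $s$. If $J(r)\le s^{1-\varepsilon}$, every polynomial-time estimator has worst-case error at least of order $r/\sqrt{\log s}$. For $a_k(t)=f_k\min(t,b_k)$ and no parameter shift, we also find the unrestricted minimax rate, up to logarithmic factors in the error and the sample sizes. It can be polynomially smaller. Under the same hardness assumption, Gaussian-design regression with a fraction $\alpha$ of responses accurate to an inverse polynomial needs $p^{1-\varepsilon}/\alpha^2$ samples in polynomial time.

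*Keywords:* Knowledge transfer; Quantile regression; Residual shift; Statistical–computational gap; Continuous learning with errors.

## 1 Introduction

Transfer learning uses related studies to improve estimation in a target study. Its theory for sparse regression was developed by Li et al. (2022) and Tian and Feng (2023), and extended to quantile regression (QR) by Zhang and Zhu (2022) and Huang et al. (2022). These works judge a source mainly by how close its coefficients are to those of the target.

Consider a target study $k=0$ and source studies $k=1,\dots,K$ with

$$
y_i^{(k)}=(x_i^{(k)})^\top w^{(k)}+\epsilon_i^{(k)},\qquad \mathbb P(\epsilon_i^{(k)}\le0\mid x_i^{(k)})=\tau,\qquad i=1,\dots,n_k. \tag{1}
$$

The observations are independent, identically distributed within each study, and have Lebesgue densities. The goal is to estimate $\beta^*=w^{(0)}\in\mathbb R^p$, where $\|\beta^*\|_0\le s$. Write $N=\sum_kn_k$.

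**The information in a source.** Bai et al. (2024) pointed out that studies differ in their residual distributions as well as in their parameters and covariates. They score a source by $n_kf_k$, where $f_k$ is its average residual density at zero, and pool the sources that pass a threshold. They leave two problems open. Their upper bound scales as $1/f_k$, while their lower bound scales as $1/\sqrt{f_k}$. They also ask for source weights that account for residual and parameter shift together. Both problems lead to one question:

> *How much can a given collection of shifted studies contribute to the target, and how much of that contribution can an efficient algorithm obtain?*

A similar discrepancy appears in regression with oblivious outliers. If a fraction $\alpha$ of the responses is exact, about $p/\alpha$ samples identify the coefficients. Known efficient methods use about $p/\alpha^2$ samples (Gao and Lafferty, 2020; d'Orsi et al., 2021a,b). Diakonikolas et al. (2025) proved a statistical query lower bound of order $\sqrt p/\alpha^2$, up to logarithms, and conjectured that the dependence on $p$ is linear.

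For symmetric unimodal errors, Compton and Schramm (2026) improved on median regression and gave statistical query evidence for a threshold of $p/\alpha^{4/3}$. Diakonikolas et al. (2026) gave statistical query bounds under adaptive response contamination. These lower bounds apply to a restricted class of algorithms. Lattice-based lower bounds against all efficient algorithms are known for other regression problems, including periodic links (Song et al., 2021) and ill-conditioned sparse designs (Gupte et al., 2024).

We make three contributions.

1. We give weights that account for residual and parameter shift, and bound the error of the resulting estimator under covariate shift (Theorem 1).
2. Our main result shows, under a lattice-based assumption, that no polynomial-time estimator does substantially better (Theorem 2). It covers all polynomially bounded configurations of sample sizes and shifts. One consequence is the conjectured $p/\alpha^2$ threshold, up to a factor $p^\varepsilon$, when the inliers are accurate to an inverse polynomial.
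3. We determine, up to logarithms, what unlimited computation achieves when residual mass grows linearly near zero and there is no parameter shift (Theorem 3). The quantity $n_kf_k$ enters this statistical limit, while $n_kf_k^2$ caps the computational one.

Section 2 presents the estimator, Section 3 the computational lower bound, and Section 4 the statistical limit. Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2 Weighted Transfer under Distribution Shift

Throughout, $p\ge2$, $\rho_\tau(u)=u(\tau-\mathbb I\{u\le0\})$ and $\delta^{(k)}=w^{(k)}-\beta^*$. We write $\phi$ for the standard normal density, $z_\tau$ for its $\tau$-quantile and $\mathbf e_j$ for a coordinate vector. Put
$$\tau_0=\min(\tau,1-\tau),\qquad c_\tau=\min\{\tau_0/100,\ \phi(1+|z_\tau|)\}.$$
Positive constants $c,C$ may depend on $\tau$ and on the fixed numbers $m,A,\varepsilon$ below.

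### 2.1 Methodology

**Condition 1 (covariate shift).** For a fixed $m\ge2$, every study $k$ and every unit vector $v$, the variable $v^\top x_i^{(k)}$ has density at most $m$ and satisfies $\mathbb E\exp\{(v^\top x_i^{(k)})^2/m^2\}\le2$.

**Condition 2 (residual shift).** For a nondecreasing function $a_k:[0,\infty)\to[0,c_\tau]$,
$$|\mathbb P(\epsilon_i^{(k)}\le t\mid x_i^{(k)})-\tau|\ge a_k(|t|)\qquad\text{for all }t.$$

**Condition 3 (parameter shift).** For numbers $h_k\ge0$ with $h_0=0$,
$$\mathbb E\big[\rho_\tau(\epsilon_i^{(k)}+(x_i^{(k)})^\top\delta^{(k)})-\rho_\tau(\epsilon_i^{(k)})\big]\le h_k.$$

Condition 1 requires no similarity between the covariate distributions. Condition 2 allows heteroscedasticity, heavy tails and densities that vanish at zero. If the conditional density is at least $f_k$ on $[-b_k,b_k]$ and $f_kb_k\le c_\tau$, it holds with

$$a_k(t)=f_k\min(t,b_k). \tag{2}$$

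Condition 3 bounds the loss from using the target coefficient in study $k$. If the conditional density is at most $\bar f_k$, its left side is at most $m^2\bar f_k\|\delta^{(k)}\|_2^2/2$.

We call $(n_k,a_k,h_k)_{k=0}^K$ the *profile*, and write $\mathcal P$ for the class of models (1) satisfying Conditions 1–3. Estimators may depend on the profile and on $s$ and $m$. For a desired accuracy $r>0$, define

$$
\mathcal C(r)=\{0\le k\le K:\ h_k\le r\,a_k(r)\},\qquad J(r)=\sum_{k\in\mathcal C(r)}n_k\,a_k(r)^2 .
$$

The estimator is any solution of the linear program

$$
\widehat\beta\in\arg\min_\beta\ \sum_{k\in\mathcal C(r)}a_k(r)\sum_{i=1}^{n_k}\rho_\tau\big(y_i^{(k)}-(x_i^{(k)})^\top\beta\big)+\lambda\|\beta\|_1,\qquad \lambda=\frac{J(r)}{32m\sqrt s}. \tag{3}
$$

### 2.2 Theory on Estimation Error

**Theorem 1.** *Assume Conditions 1–3 and $J(r)>0$. With probability at least $1-C\sqrt{s\log p/J(r)}$, every solution of (3) satisfies*
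$$\|\widehat\beta-\beta^*\|_2\le48mr .$$

**Remark 1.** There is no restriction on $K$ or on the individual $n_k$. Under (2) with $r\le b_k$, the weights are proportional to $f_k$, as in classical weighted QR (Koenker, 2005). The proof adapts the convexity argument of Belloni and Chernozhukov (2011). The main point of this paper is that the resulting condition on $J(r)$ is nearly necessary.

## 3 Computational Lower Bound

### 3.1 Main Result

In the *continuous learning with errors* problem $\mathrm{CLWE}(d,\nu)$, one observes independent pairs $(g_i,z_i)$ with $g_i\sim\mathcal N(0,\mathbf I_d)$. The task is to distinguish two cases.

- **Planted:** $z_i=\sqrt d\,g_i^\top\xi+\eta_i'\pmod 1$, where $\xi$ is a uniformly random unit vector and the $\eta_i'\sim\mathcal N(0,\nu^2)$ are independent.
- **Null:** $z_i$ is uniform on $[0,1)$ and independent of $g_i$.

The advantage of a test is the difference between its acceptance probabilities in the two cases. Polynomial-time algorithms may be randomized and may use advice of polynomial length. As is usual for CLWE, we describe reductions in real arithmetic.

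**Condition 4 (hardness).** For every fixed $B$ and every $\nu=\nu(d)\ge d^{-B}$, each polynomial-time test for $\mathrm{CLWE}(d,\nu)$ has advantage tending to zero as $d\to\infty$.

Bruna et al. (2021) proved the following. An efficient algorithm for CLWE with frequency at least $2\sqrt d$, noise parameter in $(0,1)$ and polynomially bounded frequency-to-noise ratio yields an efficient quantum algorithm that approximates worst-case lattice problems within polynomial factors. In their normalization, our frequency is $\sqrt{2\pi d}$ and our noise parameter is $\sqrt{2\pi}\,\nu$.

**Theorem 2.** *Assume Condition 4, and fix $A\ge1$ and $\varepsilon\in(0,1)$. Consider any sequence of profiles and radii $r$, indexed by $s\to\infty$, such that $p,N\le s^A$ and $a_k(t)\le s^At/r$ for all $k,t$. Suppose that*
$$J(r)\le s^{1-\varepsilon}.$$

*(i) Every polynomial-time estimator satisfies, for all large $s$,*
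$$\sup_{\mathcal P}\ \mathbb P\Big(\|\widehat\beta-\beta^*\|_2>\frac{c\,r}{\sqrt{\log s}}\Big)\ge\frac12 .$$

*(ii) If every $a_k(t)/t$ is nonincreasing, as in (2), the bound holds with $r/40$ in place of $cr/\sqrt{\log s}$. It then holds even for standard Gaussian covariates, a known support, and residuals that are independent of the covariates and have known distributions.*

Theorems 1 and 2 place the polynomial-time threshold for accuracy $r$ between $J(r)=s^{1-\varepsilon}$ and $J(r)=Cs\log p$. Up to this slack and the factor $\sqrt{\log s}$, the three shifts act as follows in the worst case over $\mathcal P$.

- **Parameter shift.** Studies outside $\mathcal C(r)$ can be discarded.
- **Residual shift.** Each remaining study contributes $n_ka_k(r)^2$. It does not matter how tightly the mass $a_k(r)$ is concentrated around zero.
- **Covariate shift.** Within Condition 1, it costs only constant factors.

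A single study already gives a bound for oblivious outliers.

**Corollary 1.** *Assume Condition 4, and fix $A\ge1$ and $\varepsilon\in(0,1)$. Let $p^{-A}\le\alpha\le c_{1/2}$ and $n\le p^{1-\varepsilon}/\alpha^2$. There is a known symmetric distribution with $\mathbb P(|\epsilon|\le p^{-A})\ge\alpha$ for which the following holds. Given $n$ samples of $y=x^\top\beta^*+\epsilon$, with $x\sim\mathcal N(0,\mathbf I_p)$ independent of $\epsilon$ and $p$ large, no polynomial-time estimator has error at most $1/40$ with probability above $1/2$ for all $\|\beta^*\|_2\le1$.*

The obstruction is computational. By Theorem 3 below, $n\gtrsim(p/\alpha+1/\alpha^2)\log p$ samples allow error $O(p^{-A/2}\sqrt{\log p})$. Compared with Diakonikolas et al. (2025), Corollary 1 raises $\sqrt p$ to $p^{1-\varepsilon}$ and applies to all polynomial-time algorithms. Their bound is unconditional and allows exactly noiseless inliers, a case that ours does not cover.

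### 3.2 The Reduction

For $0<b\le L\le\sigma$, take independent $G\sim\mathcal N(0,\sigma^2)$ and $\eta\sim\mathcal N(0,b^2)$. Let $V$ be the point of $\eta+L\mathbb Z$ nearest to $G$. We call its law $\mathrm{Comb}(\sigma,L,b)$. It is symmetric, with density

$$
v\mapsto\mathbb P(|G-v|\le L/2)\sum_{j\in\mathbb Z}\frac1b\,\phi\Big(\frac{v-jL}{b}\Big). \tag{4}
$$

This is a smooth version of the discrete Gaussian noise used by Diakonikolas et al. (2025). It puts mass of order $L/\sigma$ within distance $b$ of zero. The next result, which is unconditional, shows that exploiting this concentration solves CLWE.

**Proposition 1.** *Let $s\ge2d+2$, $r>0$, $0<\nu\le1$, $L=r/(40\sqrt d)$ and $b=\nu L$. Consider $N$ independent observations with $x_i\sim\mathcal N(0,\mathbf I_s)$, each of one of four types:*

- *(a) $y_i=\zeta_i$;*
- *(b) $y_i=x_i^\top\beta+\zeta_i$;*
- *(c) $y_i=x_i^\top\beta+G_i+\zeta_i$, with $G_i\sim\mathcal N(0,\sigma_i^2)$;*
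- *(d) $y_i=x_i^\top\beta+V_i+\zeta_i$, with $V_i\sim\mathrm{Comb}(\sigma_i,L,b)$.*

*All noise variables are independent of each other and of the covariates, and the $\zeta_i$ can be sampled efficiently. Suppose that at most $s/2$ observations have type (b), and that over types (c) and (d),*
$$\min_i\sigma_i\ge2r,\qquad \sum_i r^2/\sigma_i^2\le s .$$
*Suppose an estimator has error at most $r/40$ with probability at least $1/3$ for every $\|\beta\|_2\le r/2$. Then one call to it and $\mathrm{poly}(N,s)$ further operations solve $\mathrm{CLWE}(d,\nu)$ with advantage at least $1/3-Ce^{-cs}$.*

**Remark 2.** A CLWE sample determines $x_i^\top\beta$ only modulo $L$, but the simulated responses must have the correct linear dependence on $\beta$. We split $\beta$ into a known Gaussian part and a partly hidden one, and absorb their difference into the noise. This simulates the linear dependence exactly, which gives the nearly linear dependence on $s$. The independence of the sum and difference is the Gaussian cloning device of Brennan et al. (2018). Related covariance adjustments occur in lattice cryptography (Peikert, 2010; Kim et al., 2023).

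## 4 Statistical Limit of Knowledge Transfer

In this section the profile has the form (2), with $0<f_kb_k\le c_\tau$, and all $h_k=0$. Alongside $J$, define a second quantity:

$$
J(r)=\sum_kn_kf_k^2\min(r^2,b_k^2),\qquad I(r)=\sum_kn_kf_kb_k\log\Big(1+\frac{f_kr^2}{b_k}\Big).
$$

**Theorem 3.** *Assume Conditions 1–3 with this profile.*

*(i) Fix $A\ge1$, and suppose $N\le p^A$ and $\min_kb_k\ge p^{-A}r$. If*
$$I(r)\ge Cs\log p\quad\text{and}\quad J(r)\ge C\log p,$$
*then some randomized estimator has error at most $Cr\sqrt{\log p}$, with probability at least $0.9$, for every model in $\mathcal P$ with $\|\beta^*\|_2\le p^Ar$.*

*(ii) Let $s\ge C$. If $I(r)\le cs\log(ep/s)$ or $J(r)\le c$, then every estimator has error at least $r/4$, with probability at least $1/3$, for some model in $\mathcal P$ with $\|\beta^*\|_2\le r$.*

When the error is below every $b_k$, the statistical and computational limits agree.

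**Corollary 2.** *In the setting of this section, let $C\le s\le p^{1-\varepsilon}$ and*
$$r_*=\Big(\frac{s\log p}{\sum_kn_kf_k^2}\Big)^{1/2}\le c\min_kb_k .$$
*Then the minimax error in probability over $\mathcal P$ is of order $r_*$, and (3) attains it.*

Thus, in this regime, the dependence $1/f_k$ in the upper bound of Bai et al. (2024) is the correct one. By the Cauchy–Schwarz inequality, $r_*$ is at most their pooled rate $\sqrt{Ns\log p}/\sum_kn_kf_k$.

For larger errors the limits separate. Take $b_k=1$. The contribution of study $k$ to $J$ never exceeds $n_kf_k^2$, while its contribution to $I$ reaches order $n_kf_k$ at $r=f_k^{-1/2}$. This has a concrete consequence for source selection.

**Corollary 3.** *Assume Condition 4. Let $\tau=1/2$, $K=1$, $s\le p\le s^A$, $n_0=\lceil s^{7/2}\rceil$ and $n_1=\lceil s^{9/2}\rceil$. Both studies have standard Gaussian covariates, independent residuals and the same $s$-sparse coefficient, with $\|\beta^*\|_2\le1$. The target residual is $\mathcal N(0,s^2)$.*

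*There is a known, positive and symmetric source residual density, uniformly bounded together with its derivative, whose value at zero has the same order $1/s$ as the target's. For this density and large $s$:*

1. *Some estimator has error $O(s^{-3/4}\log p)$ with probability at least $0.9$, uniformly in $\beta^*$.*
2. *Every polynomial-time estimator has error above $s^{-1/4}/80$ with probability at least $1/2$ for some $\beta^*$.*
3. *Every polynomial-time estimator of $\beta_1^*$ has worst-case root mean squared error at least $cs/\sqrt{n_0}$.*

The bounds in parts 2 and 3 are of the same order as the errors of least squares on the target alone with known support. Yet the source has no parameter or covariate shift, and $n_1f_1\asymp s\,n_0f_0$, so it meets both transferability criteria of Bai et al. (2024). There is no conflict with their theorems, because the example violates their growth condition, which requires $s^2\log p=O(\sqrt{n_0})$.

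## 5 Discussion

Under Condition 4, weighted QR is nearly optimal among efficient methods over $\mathcal P$, including cases where it is far from minimax. Substantial improvement requires more assumptions. Symmetric unimodality is one such assumption (Compton and Schramm, 2026), and our hard residual distributions are multimodal. Sparsity of the contrasts is another, which Condition 3 does not impose.

The factor $s^\varepsilon$ comes from the CLWE dimension. The proof needs only $J(r)+1\le cs/d$. The loss is therefore polylogarithmic if CLWE with polylogarithmic $d$ and noise $1/\mathrm{poly}(s)$ remains hard for time $\mathrm{poly}(s)$.

We treat the profile as known. Adapting to it is a separate problem, which can carry a statistical cost (Chakraborty and Maity, 2026). We also do not determine the unrestricted minimax rate when $h_k>0$.

## 6 Supplementary Materials

Below, a single index $i$ runs over the observations of all studies.

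### 6.1 Proof of Theorem 1

Write $J=J(r)$ and ignore studies of weight zero. Let $F_k(\cdot\mid x)$ be the conditional residual distribution function. By Knight's (1998) identity,
$$
\mathcal E_k(v):=\mathbb E[\rho_\tau(\epsilon-x^\top v)-\rho_\tau(\epsilon)]=\mathbb E\int_0^{x^\top v}\{F_k(t\mid x)-\tau\}\,dt\ \ge\ a_k(r)\,\mathbb E(|x^\top v|-r)_+ .
$$
Condition 1 gives $\mathbb P\{|x^\top v|\ge\|v\|_2/(4m)\}\ge1/2$. Hence
$$\mathcal E_k(v)\ge\tfrac12a_k(r)\{\|v\|_2/(4m)-r\}_+ .$$
For $k\in\mathcal C(r)$ we have $\mathcal E_k(-\delta^{(k)})\le ra_k(r)$, so $\|\delta^{(k)}\|_2\le12mr$.

Let $D(\Delta)$ be the weighted check loss at $\beta^*+\Delta$ minus its value at $\beta^*$. Then
$$\mathbb ED(\Delta)=\sum_{k\in\mathcal C(r)}n_ka_k(r)\{\mathcal E_k(\Delta-\delta^{(k)})-\mathcal E_k(-\delta^{(k)})\}.$$
Put $R=48mr$. The preceding bounds give $\mathbb ED(\Delta)\ge-rJ$ for every $\Delta$, and $\mathbb ED(\Delta)\ge3rJ$ when $\|\Delta\|_2=R$.

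Let $\mathcal K=\{\Delta:\|\Delta\|_2\le R,\ \|\Delta\|_1\le4\sqrt sR\}$ and $Z=\sup_{\mathcal K}|D-\mathbb ED|$. Write $\omega_i$ for the weight of observation $i$ and $\varsigma_i$ for independent random signs. Symmetrization, contraction and the sub-Gaussian maximal inequality give
$$\mathbb EZ\le16\sqrt sR\ \mathbb E\Big\|\sum_i\varsigma_i\omega_ix_i\Big\|_\infty\le Cr\sqrt{sJ\log p}.$$
So $Z\le rJ$ with the stated probability.

Note that $\lambda\sqrt sR=3rJ/2$. On the boundary of $\mathcal K$ there are two cases.

- If $\|\Delta\|_2=R$, the penalty falls by at most $\lambda\sqrt sR$. The objective therefore rises by at least $3rJ/2-Z$.
- If $\|\Delta\|_1=4\sqrt sR$, the penalty rises by at least $2\lambda\sqrt sR$. The objective therefore rises by at least $2rJ-Z$.

Both quantities are positive when $Z\le rJ$. By convexity, every minimizer then lies in $\beta^*+\mathcal K$. ∎

### 6.2 Proof of Proposition 1

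The test uses one CLWE pair $(g_i,z_i)$ for each observation of type (c) or (d). Put $s'=\lfloor s/2\rfloor$, $\kappa=r/(4\sqrt s)$ and $\Sigma=\mathrm{diag}(\sigma_i^2)$.

**Construction.**

1. Draw the covariates of types (a) and (b). As a function of them, choose an $s'$-dimensional subspace $E$ orthogonal to all type (b) covariates. Let $P$ be the projection onto $E$, and let $U\in\mathbb R^{s\times s'}$ be a uniformly random orthonormal basis of $E$.

2. For types (c) and (d), set $x_i=U(g_i,g_i')+g_i''$, with fresh $g_i'\sim\mathcal N(0,\mathbf I_{s'-d})$ and $g_i''\sim\mathcal N(0,\mathbf I_s-P)$. Let $X$ be the matrix with these rows.

3. Independently draw $R\sim\kappa\chi_{s'}$, $\mu\sim\mathcal N(0,\kappa^2P)$ and $\mu_\perp\sim\mathcal N(0,2\kappa^2(\mathbf I_s-P))$. Stop and answer "null" if $R<r/8$ or if $\Sigma-2\kappa^2XPX^\top$ is not positive semidefinite.

4. Draw $W\sim\mathcal N(0,\Sigma-2\kappa^2XPX^\top)$ and set
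$$v=\sqrt{R^2-(r/40)^2}\;U\mathbf e_{d+1},\qquad \tilde y=X(\mu_\perp+2\mu)+W,\qquad t_i=Lz_i+x_i^\top(\mu_\perp+\mu+v).$$

5. Draw the $\zeta_i$. Let $y_i-\zeta_i$ equal $0$ for type (a), $x_i^\top\mu_\perp$ for type (b), $\tilde y_i$ for type (c), and the point of $t_i+L\mathbb Z$ nearest to $\tilde y_i$ for type (d).

6. Run the estimator. Answer "planted" if and only if $\|\widehat\beta-\mu_\perp-\mu-v\|_2\le r/20$.

**The design and the stopping event.** Condition on the covariates from step 1, on $U$ and $R$, and on $\xi$ in the planted case. The rows of $X$ are then independent $\mathcal N(0,\mathbf I_s)$. So the full design is standard Gaussian. Moreover, given the full design, $U$ is still a uniform basis of $E$, independent of $(R,\xi)$.

The Gordon–Chevet inequality gives $\mathbb E\|\Sigma^{-1/2}X\|_{\rm op}\le\|\Sigma^{-1/2}\|_F+\sqrt s\,\|\Sigma^{-1/2}\|_{\rm op}$. By Gaussian concentration, with probability at least $1-e^{-s/2}$,
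$$\|\Sigma^{-1/2}X\|_{\rm op}\le\Big(\sum_i\sigma_i^{-2}\Big)^{1/2}+\frac{2\sqrt s}{\min_i\sigma_i}\le\frac{2\sqrt s}r .$$
On this event $2\kappa^2XPX^\top\preceq\Sigma/2$. Also $\mathbb P(R<r/8)=\mathbb P(\chi^2_{s'}<s/4)\le Ce^{-cs}$. Thus the test stops with probability at most $Ce^{-cs}$.

**Planted case.** Define $u=v+(r/40)U(\xi,0)$, which has norm $R$. For the analysis only, set $u=RU\mathbf e_1$ when $R<r/8$, and draw $W$ whenever its covariance is positive semidefinite.

Given the design, the direction of $u$ is uniform in $E$ and independent of $R$. Hence $u\sim\mathcal N(0,\kappa^2P)$, independently of $(\mu,\mu_\perp,W)$. Put
$$\beta=\mu_\perp+\mu+u,\qquad G=W+X(\mu-u).$$
The vectors $\mu+u$ and $\mu-u$ are independent $\mathcal N(0,2\kappa^2P)$. So, given any design that passes step 3, $\beta\sim\mathcal N(0,2\kappa^2\mathbf I_s)$ and $G\sim\mathcal N(0,\Sigma)$ are independent. Furthermore,
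$$\tilde y=X\beta+G,\qquad t_i\equiv x_i^\top\beta+\eta_i\pmod L,$$
where the $\eta_i=L\eta_i'\sim\mathcal N(0,b^2)$ are independent of the design, $\beta$ and $G$. The second identity uses $x_i^\top(u-v)=L\sqrt d\,g_i^\top\xi$.

For type (d), it follows that $y_i-\zeta_i-x_i^\top\beta$ is the point of $\eta_i+L\mathbb Z$ nearest to $G_i$. For type (c), it equals $G_i$. For type (b), $x_i^\top\beta=x_i^\top\mu_\perp$.

Up to the stopping event, the data therefore follow the stated model exactly, with $\beta$ independent of the covariates and noise. Also $\mathbb P(\|\beta\|_2>r/2)=\mathbb P(\chi_s^2>2s)\le e^{-cs}$. Since $\|u-v\|_2=r/40$, the test accepts whenever the estimator succeeds. Its acceptance probability is at least $1/3-Ce^{-cs}$.

**Null case.** The residues $t_i\bmod L$ are now independent uniform variables, independent of the design and of $(U,R,\mu,\mu_\perp,W)$. The responses depend on $t_i$ only through these residues. Hence, given the data, $\widehat\beta$, $\mu$, $\mu_\perp$ and $R\ge r/8$, the vector $v$ is uniform on a sphere in $E$ of radius greater than $r/10$.

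A ball of radius $r/20$ meets this sphere within a cap of angular radius $\pi/6$. Such a cap has measure at most $e^{-3s'/8}$, which bounds the acceptance probability. ∎

### 6.3 Proof of Theorem 2

**Lemma 1.** *If $V\sim\mathrm{Comb}(\sigma,L,b)$, then for $t>0$,*
$$\mathbb P(0<V\le t)\ge\frac1{100}\min\Big[1,\ \frac L\sigma\max\Big\{\min\Big(1,\frac tb\Big),\frac tL\Big\}\Big].$$
*There is also an efficiently samplable $\zeta$, independent of $V$, with $\mathbb P(\zeta=0)\ge\tau_0$ and $\mathbb P(V+\zeta\le0)=\tau$.*

*Proof.* On $[0,b]$, the density (4) is at least $\phi(1)\phi(3/2)L/(\sigma b)$, and $\phi(1)\phi(3/2)>0.03$. This proves the bound for $t\le2L$, since then $t/L\le2\min(1,t/b)$. For $t>2L$, use $|V-G|\le L/2$ to obtain
$$\mathbb P(0<V\le t)\ge\mathbb P(L/2<G\le t-L/2)\ge\phi(3/2)\min\{1,t/(2\sigma)\}.$$

For the second claim, suppose $\tau\le1/2$; the other case follows by reflection. Let $M$ be the maximum of $j=\lceil2/\tau\rceil$ independent copies of $V$. Symmetry and exchangeability give $\mathbb P(V+M\le0)=1/(j+1)$. Set $\zeta=0$ with probability
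$$\frac{\tau-1/(j+1)}{1/2-1/(j+1)}\in[\tau,1],$$
and set $\zeta=M$ otherwise. ∎

**Choice of parameters.** Put $r'=r$ for part (ii), and $r'=r/\sqrt{16(A+1)\log s}$ for part (i). We apply Proposition 1 with radius $r'$ and
$$d=\lfloor s^{\varepsilon/2}\rfloor,\qquad\nu=s^{-2A},\qquad L=\frac{r'}{40\sqrt d},\qquad b=\nu L .$$
The coefficient is supported on the first $s$ coordinates, with $\|\beta^*\|_2\le r'/2$. The other $p-s$ covariates are independent standard Gaussians.

Define
$$\bar a_k=\max\{a_k(r),s^{-A}\},\qquad\psi(t)=\max\{\min(1,t/b),\ t/r\}.$$
Monotonicity and the bound $a_k(t)\le s^At/r$ imply

$$a_k(t)\le\min\{c_\tau,\bar a_k\psi(t)\}\qquad(0\le t\le r). \tag{5}$$

If $a_k(t)/t$ is nonincreasing, (5) holds for all $t$.

Let $H_k$ be the distribution function obtained by truncating $\tau+\mathrm{sign}(t)\,\bar a_k\psi(|t|)$ to $[0,1]$. It is continuous and piecewise linear, so it is easy to sample. It satisfies the inequality of Condition 2 wherever (5) holds.

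**Studies with large parameter shift.** Suppose $k\notin\mathcal C(r)$ and $a_k(r)>s^{-A}$. Give this study the coefficient $w^{(k)}=0$ and residual law $H_k$, so that it has type (a). With $\theta=x^\top\beta^*$, its excess check loss is at most
$$a_k(r)\,\mathbb E\{|\theta|+\theta^2/(2r)\}\le\tfrac58\,ra_k(r)<h_k .$$

**The remaining studies.** These include the target. Give them the coefficient $\beta^*$, and put $\sigma_k=c_\tau L/\bar a_k$. Summing over them, for large $s$,
$$\sum_kn_k\frac{r'^2}{\sigma_k^2}\le\frac{1600\,d}{c_\tau^2}\{J(r)+1\}\le\frac s8 .$$
Hence at most $s/2$ of their observations have $\sigma_k<2r'$. Assign those studies type (b), with residual law $H_k$.

Assign the others type (d), with $\zeta$ from Lemma 1. By that lemma and $L\le r$, their residual distribution functions satisfy
$$|F_k(t)-\tau|\ge\min\{c_\tau,\bar a_k\psi(|t|)\}.$$

**Part (ii).** Here (5) holds for all $t$, so every constructed model lies in $\mathcal P$. Suppose a polynomial-time estimator violated the conclusion for infinitely many $s$. Proposition 1 would give a CLWE test with constant advantage for infinitely many $d$. Since $s$, $p$, $N$ and $1/\nu$ are polynomial in $d$, this contradicts Condition 4.

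**Part (i).** So far Condition 2 is guaranteed only for $|t|\le r$. To extend it, apply to every response the map
$$
\Gamma(y)=\begin{cases}y,&|y|\le r/4,\\ \mathrm{sign}(y)\{r/2-r^2/(16|y|)\},&|y|>r/4.\end{cases}
$$
This map is strictly increasing, 1-Lipschitz and bounded by $r/2$.

If $|x^\top w^{(k)}|\le r/4$, the new residual has the same sign as the old one. Its absolute value does not increase and is less than $r$. Its $\tau$-quantile is therefore zero, and Condition 2 holds for all $t$.

Define an ideal model that uses these transformed residuals when $|x^\top w^{(k)}|\le r/4$. Otherwise it uses the residual $\Gamma(\zeta)$ with $\zeta\sim H_k$. This model satisfies Condition 2. Its total variation distance from the transformed data is at most
$$2N\exp\{-r^2/(8r'^2)\}\le2s^{-A-2}.$$

In a type (a) study, the transformation raises the excess check loss by at most
$$\mathbb E(|\theta|-r/4)_+\le r's^{-2(A+1)}\le ra_k(r)/4 .$$
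Condition 3 thus still holds, and the ideal model lies in $\mathcal P$.

Suppose an estimator has error at most $r'/40$ with probability above $1/2$ throughout $\mathcal P$. Composed with $\Gamma$, it meets the hypothesis of Proposition 1 for large $s$. This again contradicts Condition 4. ∎

### 6.4 Proof of Theorem 3(i)

We use one part of the data to obtain a short list of candidates, and the other to select from it. The first step uses an entropy budget, in the spirit of Yang and Barron (1999) and Russo and Van Roy (2016).

Replace each $b_k$ by $\min(b_k,r)$. This enlarges the class, leaves $J(r)$ unchanged and reduces $I(r)$ by at most a factor of two. For an observation with parameters $(f,b)$, write
$$\alpha=fb,\qquad T=fr^2/b,\qquad\iota=\alpha\log(1+T).$$
Then $I(r)=\sum_i\iota_i$ and $J(r)=\sum_i\alpha_i^2$, with $\iota_i\le\log(1+p^{2A})$ and $\alpha_i\le1$. Apply Chebyshev's inequality to a random split of the observations. It shows that some split puts at least $I(r)/4$ in the first part and at least $J(r)/4$ in the second.

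Let $b_*=\min_kb_k$ and $\varepsilon_0=b_*/(9m\sqrt p)$. Take an $\varepsilon_0$-net $\mathcal M$ of the $s$-sparse vectors of norm at most $p^Ar$, with $\log|\mathcal M|\le Cs\log p$. Fix $D\ge1$ such that $\sqrt{6(1+16m)/D}\le1/(40e)$.

For a distribution $\Pi$ on $\mathcal M$, call a point $\theta$ *light* if
$$\Pi\{\theta':\|\theta'-\theta\|_2\le Dr\}\le b_*/(Dr).$$

**Lemma 2.** *Let $(\Theta,x,y)$ follow a finite mixture. In each component, $\Theta$ is a fixed point of $\mathcal M$, and $(x,y)$ satisfies (1) and Conditions 1–2 with parameters $(f,b)$ and a coefficient within $\varepsilon_0$ of $\Theta$. If the law $\Pi$ of $\Theta$ gives mass at least $1/20$ to light points, then the mutual information satisfies*
$$\mathrm{MI}(\Theta;x,y)\ge\iota/640 .$$

*Proof.* Let $Q_x$ be the law of $y$ given $x$, and $P_{\theta,x}$ its law given $(\Theta,x)=(\theta,x)$. Then

$$\mathrm{MI}(\Theta;x,y)=\mathrm{MI}(\Theta;x)+\mathbb E\,\mathrm{KL}(P_{\Theta,x}\|Q_x). \tag{6}$$

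We will use a consequence of data processing. If an event has probability $u$ under $P$ and $v$ under $Q$, then

$$\mathrm{KL}(P\|Q)\ge u\log\{u/(ev)\}. \tag{7}$$

Put $\gamma=\sqrt\iota/2$ and $q=\gamma(b/r)(1+T)^{1/8}$. Call $z\in\mathbb R$ *plausible at $x$* if
$$Q_x(y<z-2b)\le\tau+\gamma,\qquad Q_x(y\le z+2b)\ge\tau-\gamma,\qquad Q_x(|y-z|\le2b)\ge q .$$

*Step 1: implausible values carry information.* Let $\|x\|_2\le b/\varepsilon_0$ and $z=x^\top\theta$. Every component of $P_{\theta,x}$ has its quantile within $b$ of $z$. Under $P_{\theta,x}$, the three events above therefore have probabilities at most $\tau$, at least $\tau$ and at least $2\alpha$, respectively.

If either of the first two inequalities fails, Pinsker's inequality gives $\mathrm{KL}(P_{\theta,x}\|Q_x)\ge2\gamma^2=\iota/2$. Suppose the third fails. Using $\alpha r/b=\sqrt{\alpha T}$ and $\log(1+T)\le T/\sqrt{1+T}$,
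$$\frac{2\alpha}{eq}=\frac4e\Big\{\frac T{\log(1+T)}\Big\}^{1/2}(1+T)^{-1/8}\ge(1+T)^{1/8}.$$
Then (7) gives $\mathrm{KL}(P_{\theta,x}\|Q_x)\ge\iota/4$.

*Step 2: few values are plausible.* Let $z_1<\dots<z_n$ be plausible points with gaps greater than $4b$. The intervals $[z_j-2b,z_j+2b]$ for $1<j<n$ are disjoint, and each has mass at least $q$. They lie in $(z_1+2b,z_n-2b)$, which has mass at most $2\gamma$. Hence
$$n\le2+2\gamma/q\le n_*:=6(r/b)(1+T)^{-1/8},$$
where we used $1+T\le2(r/b)^2$. Taking a maximal such collection, we can cover the plausible values by at most $n_*$ disjoint intervals of length at most $8b$.

Let $\mathcal A$ be the event that $\Theta$ is light and $x^\top\Theta$ is plausible at $x$. Let $\mathbb P_0$ make $\Theta$, a copy $\Theta'$ and $x$ independent, each with its marginal law. The marginal law of $x$ satisfies Condition 1, because that condition is preserved by mixing. The Cauchy–Schwarz inequality over the covering intervals gives
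$$\mathbb P_0(\mathcal A)^2\le n_*\,\mathbb P_0\{\Theta\text{ light},\ |x^\top(\Theta-\Theta')|\le8b\}\le n_*\frac{b+16mb}{Dr}.$$
In the last step, lightness controls pairs within distance $Dr$, and the density bound controls the others. Therefore $\mathbb P_0(\mathcal A)\le(1+T)^{-1/16}/(40e)$.

*Step 3: conclusion.* If $\mathbb P(\mathcal A)\ge1/40$ under the true law, then (7) gives $\mathrm{MI}(\Theta;x)\ge\log(1+T)/640\ge\iota/640$.

Otherwise, $x^\top\Theta$ is implausible with probability at least $1/40$. Markov's inequality gives $\mathbb P(\|x\|_2>b/\varepsilon_0)\le1/81$. By Step 1, the second term of (6) is then at least $\iota/320$. ∎

**A short list.** Put any finitely supported prior on the model class, and let $\Theta$ be a net point nearest to $\beta^*$. Reveal the observations of the first part one at a time. Given the past, the joint law of $\Theta$ and the next observation is a mixture of the kind in Lemma 2.

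Let $\mathcal B$ be the event that, before every observation, the current posterior gives mass at least $1/20$ to its light points. The chain rule for mutual information gives
$$\log|\mathcal M|\ge\mathbb P(\mathcal B)\,I(r)/2560 .$$
So $\mathbb P(\mathcal B)\le0.02$ when the constant in the theorem is large.

Outside $\mathcal B$, stop at the first time the light mass is below $1/20$. Output a maximal set of non-light points with pairwise distances greater than $2Dr$. Their balls of radius $Dr$ are disjoint, so the list has at most $Dr/b_*\le Dp^A$ elements. Every non-light point is within $2Dr$ of the list. On $\mathcal B$, output any single net point. With Bayes probability at least $0.93$, the list contains a point within $3Dr$ of $\beta^*$.

There are finitely many possible lists, and all models are dominated by Lebesgue measure. The randomized list rules thus form a convex, weak-* compact set, on which each risk is affine and continuous. By the minimax theorem (Fan, 1953), the minimax failure probability is attained and equals the supremum of the Bayes failure probabilities over finitely supported priors. Hence one rule succeeds with probability at least $0.93$ for every model.

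**Selection.** Condition on a list containing a point $\theta^*$ with $\|\theta^*-\beta^*\|_2\le3Dr$. Choose $t=Cr\sqrt{\log p}\ge r$ so that each event
$$\mathcal G_i=\{|x_i^\top(\theta^*-\beta^*)|\le t\}$$
fails with probability at most $1/(100N)$.

For list elements with $\|\theta'-\theta\|_2\ge16mt$, compute on the second part of the data
$$
S(\theta,\theta')=\sum_i\alpha_i\,\mathrm{sign}\{x_i^\top(\theta'-\theta)\}\,\mathbb I\{|x_i^\top(\theta'-\theta)|\ge4t\}\Big[\mathbb I\Big\{y_i\le x_i^\top\frac{\theta+\theta'}2\Big\}-\tau\Big].
$$
This statistic is antisymmetric. Output any $\theta$ with $S(\theta,\theta')>0$ for all such $\theta'$, or an arbitrary list element if there is none.

Take $\theta=\theta^*$ and multiply the $i$-th summand by $\mathbb I(\mathcal G_i)$. With probability at least $0.99$, this changes no summand. The event $|x_i^\top(\theta'-\theta^*)|\ge4t$ has probability at least $1/2$. On its intersection with $\mathcal G_i$, the midpoint prediction differs from $x_i^\top\beta^*$ by at least $t\ge b_i$, in the direction of the sign.

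The modified summand therefore has mean at least $\alpha_i^2/4$ and absolute value at most $\alpha_i$. By Hoeffding's inequality, all the modified sums are positive with probability at least $1-Dp^Ae^{-J(r)/128}\ge0.99$.

On these events $\theta^*$ qualifies. By antisymmetry, every qualifying point is within $16mt$ of $\theta^*$. The total failure probability is at most $0.09$. ∎

### 6.5 Proof of Theorem 3(ii)

Use standard Gaussian covariates, and define $\alpha,T,\iota$ from the original $(f,b)$.

**Small $I(r)$.** Let $g_\sigma(t)=\sigma^{-1}\phi(t/\sigma+z_\tau)$ and $c_1=\phi(1+|z_\tau|)\ge\alpha$. Choose independent residuals with density $g$ as follows.

- If $T<4$, take $g=g_\sigma$ with $\sigma=c_1/f\ge b$.
- If $T\ge4$, take $g=\omega g_b+(1-\omega)g_\sigma$, with $\omega=\alpha/c_1$ and $\sigma=r/\sqrt\alpha\ge2b$.

In both cases $g$ has $\tau$-quantile zero and is at least $f$ on $[-b,b]$. In the second case $g_b/g_\sigma\le C\sigma/b$, so
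$$\mathrm{KL}(g\|g_\sigma)\le\omega\log(1+C\omega\sigma/b)+\omega\le C\iota .$$

Compare one observation with the reference law under which $y\sim g_\sigma$ independently of $x$. For $\|\beta^*\|_2=r$, the divergence is
$$\mathrm{KL}(g\|g_\sigma)+r^2/(2\sigma^2)\le C\iota .$$
By the Varshamov–Gilbert bound, the $s$-sparse vectors of norm $r$ contain an $r/2$-separated set of log-cardinality at least $cs\log(ep/s)$. Fano's inequality gives the claim.

**Small $J(r)$.** Compare $\beta^*=0$ with $\beta^*=r\mathbf e_1$, and put $\theta=rx_1$. Under both hypotheses, give $y$ conditional density $f$ on $[-b,b]\cup[\theta-b,\theta+b]$. This uses mass at most $4\alpha\le\tau_0/2$.

Spread the remaining mass uniformly on two unit intervals, one on each side of the convex hull of this set. Choose their masses so that the conditional quantile is $0$ under the first hypothesis and $\theta$ under the second. Each mass is at least $\tau_0/2$, and it changes by at most $f\min(|\theta|,2b)$ between the hypotheses.

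The chi-squared divergence for one observation is therefore at most $Cf^2\min(r^2,b^2)$. The total Kullback–Leibler divergence is at most $CJ(r)$, and Le Cam's two-point bound finishes the proof. ∎

### 6.6 Proofs of the Corollaries

**Corollary 1.** Apply Theorem 2(ii), with $2A+1$ in place of $A$, to $K=0$, $s=p$, $\tau=1/2$, $r=1$ and $a_0(t)=\alpha\min(1,p^At)$. The residual laws in Section 6.3 are symmetric when $\tau=1/2$. The statistical bound quoted after the corollary is Theorem 3(i) with $r=p^{-A}/\sqrt\alpha$. ∎

**Corollary 2.** For a large constant $C_1$, the assumption gives $C_1r_*\le\min_kb_k$, so $J(C_1r_*)=C_1^2s\log p$ and Theorem 1 applies. For the lower bound, use $I(r)\le r^2\sum_kn_kf_k^2$ and $\log(ep/s)\ge\varepsilon\log p$ in Theorem 3(ii). ∎

**Corollary 3.** In Proposition 1, take $r=s^{-1/4}/2$, $d=\lfloor s^{1/4}\rfloor$ and $b=1/s$. Then $L\asymp s^{-3/8}$ and $\nu\asymp s^{-5/8}$. Give the target type (c) with $\sigma_0=s$, and the source type (d) with $\sigma_1=Ls^2$. Set all $\zeta_i=0$. Then
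$$\sum_ir^2/\sigma_i^2=s/4+O(s^{3/4})\le s,$$
and part 2 follows from Condition 4.

By (4), the source density is positive and smooth, and has order $L/(\sigma_1b)=1/s$ on $[-b,b]$. It is $O(1/s)$ everywhere, and its derivative is $O\{L/(\sigma_1b^2)\}=O(1)$. So (2) holds with $f_1=c/s$ and $b_1=1/s$. At radius $Cs^{-3/4}\sqrt{\log p}$, the source alone makes $I$ a large multiple of $s\log p$ and gives $J\gtrsim\sqrt s$. Theorem 3(i) proves part 1.

For part 3, suppose an estimator of $\beta_1^*$ had root mean squared error at most $cs/\sqrt{n_0}\le cs^{-3/4}$ for every $\beta^*$. Apply it to each of the first $s$ coordinates by permuting the covariates. The resulting vector estimator has mean squared error at most $c^2s^{-1/2}$ on the hard instances. For small $c$, Markov's inequality and Proposition 1 contradict Condition 4. ∎
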